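# ULTRAMETRICITY FROM STABILITY IN SPHERICAL SPIN GLASSES WITH AN INTEGER NUMBER OF EQUIVALENT REPLICAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which ways of breaking replica symmetry are compatible with local stability when the number $n$ of replicas is an integer and no Ansatz is made. For spherical mixed $p$-spin models we consider the stationary points whose overlaps are non-negative and whose rows are permutations of one another. Every stable one is shown to be a Parisi matrix. For all non-ultrametric ones an unstable vector is constructed explicitly. A Parisi solution with non-negative overlaps is stable as soon as the longitudinal block of its Hessian is, and for each $n$ there is a model with stable solutions for all possible sequences of block sizes. For the Ising Sherrington–Kirkpatrick model no condition on the rows is needed: stable solutions are replica symmetric, up to signs in zero field, and provided the overlaps are non-negative in a field. The limit $n\to0$ is not considered.

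PACS classification numbers: 75.10.Nr, 05.50.+q.

## 1. Introduction

The free energy of a replica theory is invariant under all permutations of the $n$ replicas, and a glassy phase is described by a solution that keeps only a subgroup of them. The subgroups in general use are those proposed by Parisi [1], in which the replicas are packed into nested boxes of equal size in each generation. Temesvári, De Dominicis and Kondor [2] took such a subgroup as given and showed how it splits the Hessian into a longitudinal block, a string of anomalous blocks and a family of replicon eigenvalues (see [3] for the group theory). They worked at integer $n$, where the problem is one of ordinary linear algebra.

In that setting the question can be turned round. The permutation group has many transitive subgroups besides Parisi's, and the equation of state can have solutions with such symmetries. Which of them survive if the Hessian is required to be non-negative? We shall find that, for spherical mixed $p$-spin models and non-negative overlaps, the survivors are precisely Parisi's subgroups. The structure of the Hessian assumed in [2] is then a consequence of its positivity.

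The known derivations of ultrametricity are of a different kind. Parisi and Ricci-Tersenghi [4] argued for it at $n\to0$ from replica equivalence [5], a separability hypothesis and the positivity of overlap probabilities. Panchenko [6] proved it for random measures obeying the Ghirlanda–Guerra identities. Neither argument involves the Hessian. At integer $n$, replica equivalence and separability do not suffice, since the matrix of a strongly regular graph has both properties.

For integer $n$, an argument of Lieb given in [7] shows that the absolute minimum of the Sherrington–Kirkpatrick (SK) functional is replica symmetric. It says nothing about local minima. These have been classified when the entropy is absent, that is, for $n$ interacting unit vectors. For a strictly increasing convex interaction in three or more dimensions all the vectors coincide [8], and for a quadratic one they coincide up to sign [9]. With the entropy included, local minima with any number of symmetry breaking steps become possible.

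Our derivation of Parisi's scheme assumes spherical spins, equivalent replicas and non-negative overlaps. We show by an example that equivalence is needed. We do not know whether the sign condition can be relaxed. For Ising spins we treat only the SK model, where equivalence is unnecessary and the conclusion of [7] extends to all local minima (up to signs in zero field, and for non-negative overlaps in a field). Ising mixed $p$-spin models are left open. Throughout, $n\ge2$ is a fixed integer.

Sec. 2 sets up the problem. In Sec. 3 we construct the unstable vector of a non-ultrametric solution. Sec. 4 decides which Parisi solutions are stable, shows that all block sizes occur and examines the hypotheses. Sec. 5 deals with the Ising SK model. A matrix inversion needed in Sec. 4 is carried out in the Appendix.

## 2. Definition of a stable solution with equivalent replicas

Consider $N$ spherical spins with a Gaussian Hamiltonian of covariance $N\xi(q)$, where $q$ is the overlap and the temperature is absorbed in $\xi$. The $n$th moment of the partition function is governed by the functional [10]
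$$F(Q)=-\tfrac12\log\det Q-\sum_{a<b}\xi(q_{ab}).\tag{1}$$
Here $Q=(q_{ab})$ is a positive definite $n\times n$ matrix with $q_{aa}=1$. We assume only that $\xi$ is twice continuously differentiable on $(-1,1)$ and that
$$\xi'\ge0,\qquad \xi''\ge0,\qquad \xi''\ \text{is convex}\qquad\text{on }[0,1).\tag{2}$$
This covers every mixed $p$-spin model $\xi(q)=\sum_{p\ge1}\beta_p^2q^p$. The term $p=1$ represents a Gaussian random field.

Write $P=Q^{-1}$ and $J_{ab}=\xi'(q_{ab})$. A **solution** is a matrix obeying the equation of state
$$P_{ab}=-J_{ab},\qquad a\ne b.\tag{3}$$
As in [2], a vector of replica space is a symmetric matrix $u$ with zero diagonal, and $(u,v)=\frac12{\rm Tr}\,uv$, so that $\|u\|^2=\sum_{a<b}u_{ab}^2$. The Hessian $M$ of $F$ has the quadratic form
$$M[u]=\tfrac12{\rm Tr}(PuPu)-\sum_{a<b}\xi''(q_{ab})\,u_{ab}^2.\tag{4}$$

We shall use four properties that a solution may have.

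(i) It is **stable** if $M\ge0$, and strictly stable if $M>0$. Every local minimum is stable.

(ii) It is **non-negative** if all $q_{ab}\ge0$. This is automatic when $\xi'\ge0$ on the whole of $(-1,1)$, for instance when only odd $p$ occur. Indeed, $P$ is then positive definite with non-positive off-diagonal elements, and such a matrix has a non-negative inverse.

(iii) It has **equivalent replicas** if every row of $Q$ is a permutation of every other [5]. This holds whenever the residual symmetry group is transitive, but it requires no symmetry.

(iv) It is **ultrametric** if in every triple of replicas the two smallest overlaps are equal.

Suppose that (iii) and (iv) hold, and let $q_0<\dots<q_R$ be the off-diagonal values of $Q$. The relation $q_{ab}\ge q_r$ is an equivalence by (iv), and its classes have a common size $p_r$ by (iii). After relabelling, $Q$ is therefore a **Parisi matrix** with box sizes
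$$n=p_0>p_1>\dots>p_R>p_{R+1}=1,$$
each dividing the preceding one. The pairs with $q_{ab}=q_r$ form level $r$, and each row contains $\delta_r=p_r-p_{r+1}$ of them. The case $R=0$ is replica symmetry. The ratios $p_r/p_{r+1}=2,3$, set aside in [2], are allowed here.

We recall the algebra of such a matrix. Let $B_j$ have elements $1$ when the two replicas share a box of size $p_j$, and $0$ otherwise. With $q_{-1}=0$ and $q_{R+1}=1$,
$$Q=\sum_{j=0}^{R+1}\epsilon_jB_j,\qquad \epsilon_j=q_j-q_{j-1}.\tag{5}$$
Let $E_0\subset\mathbb R^n$ consist of the constant vectors. For $1\le k\le R+1$ let $E_k$ consist of the vectors that are constant on boxes of size $p_k$ and sum to zero on boxes of size $p_{k-1}$. These subspaces are orthogonal and span $\mathbb R^n$. On $E_k$ the matrix $B_j$ acts as $p_j$ if $j\ge k$ and as $0$ otherwise. The eigenvalues of $Q$ are thus
$$\hat q_k=\sum_{j=k}^{R+1}p_j\epsilon_j,\tag{6}$$
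and $P=1/\hat q_{R+1}-\sum_{j\le R}\epsilon_jB_j/(\hat q_j\hat q_{j+1})$. Eq. (3) becomes
$$\xi'(q_r)=\sum_{j=0}^r\frac{\epsilon_j}{\hat q_j\hat q_{j+1}},\qquad r=0,\dots,R.\tag{7}$$

## 3. The unstable vector of a non-ultrametric solution

In this section $Q$ is a non-negative solution with equivalent replicas. The diagonal elements of $PQ=1$ give
$$P_{aa}=1+\sum_{c\ne a}J_{ac}q_{ac}\equiv\Lambda,\tag{8}$$
which does not depend on $a$. Let $\chi\le n$ be the common row sum of $Q$. It is the eigenvalue belonging to the constant vector, and it is the largest eigenvalue because the elements of $Q$ are non-negative. Hence
$$\sum_{c\ne a}J_{ac}=\Lambda-\frac1\chi,\qquad x^TPx\ge\frac{|x|^2}{\chi}\quad\text{for all }x\in\mathbb R^n.\tag{9}$$

<u>The vector attached to a pair</u>

Fix $a\ne b$ and define $w,d\in\mathbb R^n$ by
$$w_c=q_{ac}-q_{bc},\qquad d_c=J_{ac}-J_{bc}\qquad(c\ne a,b),\tag{10}$$
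with zero components at $a$ and $b$. We call $a$ and $b$ **twins** if $w=0$.

Exchanging the two replicas subtracts $w$ from row $a$ and adds it to row $b$. Displacements produced by permutations are the source of the Ward identities of [11]. The vector we need is different: it adds $w$ to both rows with the same sign. With unit vectors $e_a,e_b$ and $e_\pm=e_a\pm e_b$, it is
$$u=e_+w^T+we_+^T,\qquad \|u\|^2=2|w|^2.\tag{11}$$

By (3) and (8),
$$Qe_-=(1-q_{ab})e_-+w,\qquad Pe_-=(\Lambda+J_{ab})e_--d.$$
Applying $P$ to the first relation and inserting the second gives
$$Pw=\bigl[1-(1-q_{ab})(\Lambda+J_{ab})\bigr]e_-+(1-q_{ab})\,d.$$
It follows that
$$e_+^TPw=0,\qquad w^TPw=(1-q_{ab})\,d\cdot w.\tag{12}$$
Since $e_+^TPe_+=2(\Lambda-J_{ab})$, the first term of (4) is
$$\tfrac12{\rm Tr}(PuPu)=(e_+^TPe_+)(w^TPw)+(e_+^TPw)^2=2(\Lambda-J_{ab})(1-q_{ab})\,d\cdot w.\tag{13}$$

For the second term we use the convexity of $\xi''$. The trapezoidal rule overestimates the integral of a convex function, so
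$$[\xi''(x)+\xi''(y)]\,(x-y)^2\ge2\,[\xi'(x)-\xi'(y)]\,(x-y),\qquad x,y\in[0,1).$$
Put $x=q_{ac}$, $y=q_{bc}$ and sum over $c\ne a,b$. The sum in (4) is then seen to be at least $2\,d\cdot w$. Together with (13), this yields
$$M[u]\le-2\,\bigl[1-(\Lambda-J_{ab})(1-q_{ab})\bigr]\,d\cdot w.\tag{14}$$

<u>Pairs with the largest overlap</u>

Let $q$ be the largest off-diagonal element of $Q$, and suppose $q_{ab}=q$. As all $J_{ac}\ge0$, eqs. (8) and (9) give $\Lambda\le1+q(\Lambda-1/\chi)$, that is,
$$\Lambda(1-q)\le1-\frac q\chi .$$
The bracket in (14) is therefore at least $q/\chi$. Moreover $d\cdot w\ge|w|^2/\chi$ by (9) and (12). We obtain
$$M[u]\le-\frac q{\chi^2}\,\|u\|^2.\tag{15}$$

<u>Merging twins</u>

Suppose now that all pairs with overlap $q$ are twins. Then $q_{ab}=q_{bc}=q$ implies $q_{ac}=q$ for $a\ne c$. The replicas thus fall into classes, with overlap $q$ inside each class. By equivalence the classes have a common size $m\ge2$. By the twin property the overlap between two different classes $A,B$ has a single value $q_{AB}<q$.

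Put $\kappa=1+(m-1)q<m$, and define a matrix $\tilde Q$ of size $n/m$ with unit diagonal, together with a new interaction, by
$$\tilde q_{AB}=\frac m\kappa\,q_{AB},\qquad \tilde\xi(x)=m^2\,\xi\Bigl(\frac{\kappa x}{m}\Bigr).\tag{16}$$
The function $\tilde\xi$ again satisfies (2). The matrix $Q$ acts as $1-q$ on vectors summing to zero in every class, and as $\kappa\tilde Q$ on vectors constant in every class. Hence $\tilde Q$ is positive definite. When the $q_{AB}$ are varied at fixed $q$,
$$F(Q)=\tilde F(\tilde Q)+\text{const},\tag{17}$$
where $\tilde F$ is the functional (1) for $n/m$ replicas with interaction $\tilde\xi$.

It follows that $\tilde Q$ is a non-negative solution for $\tilde F$. Its replicas are equivalent, because a row of $Q$ contains, outside its own class, $m$ rescaled copies of each off-diagonal element of the corresponding row of $\tilde Q$. Its row sum is $\tilde\chi=\chi/\kappa$. A vector $\tilde u$ of the smaller replica space lifts to the vector with $u_{ab}=\kappa\tilde u_{AB}/m$ between classes and $u_{ab}=0$ inside them. By (17),
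$$M[u]=\tilde M[\tilde u],\qquad \|u\|^2=\kappa^2\|\tilde u\|^2.\tag{18}$$

We can now state the main result.

**Result 1.** *Let $\xi$ satisfy (2), and let $Q$ be a non-negative solution of (3) with equivalent replicas. Suppose $Q$ is not ultrametric, and let $q_*>0$ be the largest overlap occurring in a triple that violates ultrametricity. Then the Hessian has an eigenvalue*
$$\lambda\le-\frac{q_*}{\chi^2}\le-\frac{q_*}{n^2}.\tag{19}$$
*Consequently every stable non-negative solution with equivalent replicas is a Parisi matrix.*

The proof is by induction on $n$, for all admissible $\xi$ at once. There is nothing to prove for $n\le2$. If some pair with the largest overlap $q$ is not a pair of twins, its vector (11) is non-zero, and (19) follows from (15) because $q\ge q_*$.

Otherwise we merge the twins. A triple with two members in one class is ultrametric, so every violating triple meets three different classes. Thus $\tilde Q$ is not ultrametric, and $\tilde q_*=mq_*/\kappa\ge q_*$. By induction there is a $\tilde u\ne0$ with $\tilde M[\tilde u]\le-\tilde q_*\|\tilde u\|^2/\tilde\chi^2$. By (18) its lift satisfies $M[u]\le-q_*\|u\|^2/\chi^2$, which completes the proof.

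The bound (19) contains neither the interaction nor the amount by which ultrametricity fails. An arbitrarily small violation at overlap $q_*$ already produces a finite negative eigenvalue.

## 4. The stable Parisi solutions

Result 1 brings us to the situation of [2]. It remains to decide which solutions of (7) are stable, and whether any with $R\ge1$ are.

<u>Reduction to the longitudinal block</u>

Let $Q$ be a Parisi solution with $q_0\ge0$. Write (4) as $M=S-V$, where $S>0$ comes from the determinant and $V\ge0$ multiplies level $r$ by $\xi''(q_r)$. For a vector $v$ of replica space, let $v_r$ be its part on level $r$. Let $\rho_r\in\mathbb R^n$ be the vector of row sums of $v_r$, and $\rho_r^{(k)}$ the component of $\rho_r$ in $E_k$. Finally put $Q_j=\sum_{l\ge j}\epsilon_lB_l$. In the Appendix we prove
$$2\,(v,S^{-1}v)=\sum_{r=0}^R{\rm Tr}(Q_{r+1}v_rQ_{r+1}v_r)+\sum_{k=0}^{R+1}\sum_{r,s=0}^RG_k(r,s)\,\rho_r^{(k)}\cdot\rho_s^{(k)}.\tag{20}$$
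The symmetric kernels $G_k$ play the part of the kernels of [2]. For $r\le s$ they are
$$G_k(r,s)=\frac{\sum_{j\le r}\ell^{(k)}_j}{\sum_{j}\ell^{(k)}_j}\ \sum_{j>s}\ell^{(k)}_j,\qquad \ell_j^{(k)}=\epsilon_j\bigl(\hat q_{\max(j,k)}+\hat q_{\max(j+1,k)}\bigr),\tag{21}$$
where $j$ runs from $0$ to $R+1$ and $\hat q_{R+2}=0$.

The anomalous kernels are dominated by the longitudinal one. Indeed, $\ell_j^{(k)}=t_j\ell_j^{(0)}$, with $t_j=2\hat q_k/(\hat q_j+\hat q_{j+1})$ for $j<k$ and $t_j=1$ for $j\ge k$. Since $\hat q_j$ is non-increasing, $t_j$ is non-decreasing and at most $1$. The first property shows that the fraction in (21) is no larger than for $k=0$. The second shows the same for the remaining factor. Hence
$$0\le G_k(r,s)\le G_0(r,s).\tag{22}$$

The largest eigenvalue of $Q_{r+1}\ge0$ is $\hat q_{r+1}$. The Cauchy–Schwarz inequality gives
$$\sum_k|\rho_r^{(k)}\cdot\rho_s^{(k)}|\le|\rho_r||\rho_s|,\qquad |\rho_r|^2\le2\delta_r\|v_r\|^2.$$
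Inserting these bounds and (22) into (20), we find
$$(v,V^{1/2}S^{-1}V^{1/2}v)\le\sum_{r,s=0}^R\Gamma_{rs}\,\|v_r\|\,\|v_s\|,\tag{23}$$
where
$$\Gamma_{rs}=\sqrt{\xi''(q_r)\xi''(q_s)}\,\Bigl[\hat q_{r+1}^2\,\delta^{\rm Kr}_{r,s}+\sqrt{\delta_r\delta_s}\;G_0(r,s)\Bigr].\tag{24}$$
Every step is an equality when $v$ is longitudinal, that is, constant on each level, and these constants are non-negative.

**Result 2.** *Let $\xi$ satisfy (2). For a Parisi solution with $q_0\ge0$ the following are equivalent: (a) it is stable; (b) the longitudinal block of $M$ is non-negative; (c) the largest eigenvalue of the $(R+1)\times(R+1)$ matrix $\Gamma$ is at most $1$.*

To see this, note that $S\ge V$ is equivalent to $V^{1/2}S^{-1}V^{1/2}\le1$. The same is true within the longitudinal subspace, which is invariant under $S$ and $V$. The matrix $\Gamma$ has non-negative elements, so its largest eigenvalue has a non-negative eigenvector. By (23) and its case of equality, that eigenvalue is also the largest one of $V^{1/2}S^{-1}V^{1/2}$, both on the whole space and on the longitudinal subspace.

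Thus the anomalous and replicon families never cause an instability on their own here. This is in contrast with the limit $n\to0$, where the replicon does [12].

Some models admit no symmetry breaking at all within our class. Suppose that, besides (2), $\xi''>0$ and $(\xi'')^{-1/2}$ is concave on $[0,1)$, as in the $2+4$ model with a weak quartic term. For a stable solution with $R\ge1$, the conditions $\Gamma_{00},\Gamma_{11}\le1$ and $G_0(1,1)>0$ would give
$$\xi''(q_0)^{-1/2}\ge\hat q_1,\qquad \xi''(q_1)^{-1/2}>\hat q_2.$$
Bounding $(\xi'')^{-1/2}$ below by the linear interpolation of $\hat q_1$ and $\hat q_2$ and integrating, we would get $\xi'(q_1)-\xi'(q_0)<\epsilon_1/(\hat q_1\hat q_2)$. This contradicts (7), so $R=0$.

<u>All block sizes occur</u>

We first derive a sufficient condition for stability, valid for any solution. For a vector $u$ of replica space, $e_-^Tue_-=-2u_{ab}$, while $e_-^TQe_-=2(1-q_{ab})$. The operator norm of $P^{1/2}uP^{1/2}$ is at most $[{\rm Tr}(PuPu)]^{1/2}$, and therefore $u_{ab}^2\le(1-q_{ab})^2\,{\rm Tr}(PuPu)$. By (4), a non-negative solution is strictly stable if
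$$\sum_{a<b}\xi''(q_{ab})(1-q_{ab})^2<\tfrac12.\tag{25}$$

**Result 3.** *Fix $n\ge2$, put $L=\lfloor\log_2n\rfloor$, and consider the spherical mixed $p$-spin model with*
$$\xi'(q)=\sum_{j=0}^{L-1}t^{2j+2}\,q^{\,t^{2j+1}}.\tag{26}$$
*If $t$ is a sufficiently large even integer, this model has a strictly stable non-negative Parisi solution for every chain of divisors $n=p_0>p_1>\dots>p_R>p_{R+1}=1$.*

There are finitely many chains, so it suffices to treat one. Since $n\ge2^{R+1}$, we have $R\le L-1$. Put
$$1-q_r=y_r\,t^{-2r-2},\qquad y\in[1/(2n^2),1]^{R+1}.$$
The following estimates hold uniformly on this cube as $t\to\infty$, and $0<q_0<\dots<q_R<1$ for large $t$. The power $q_r^{\,t^{2j+1}}$ tends to $1$ for $j\le r$ and is at most $\exp(-t/2n^2)$ for $j>r$. Hence
$$\xi'(q_r)=t^{2r+2}(1+o(1)),\qquad \xi''(q_r)=O(t^{4r+3}).\tag{27}$$
Also $\epsilon_j=(1-q_{j-1})(1+o(1))$ and $\hat q_j=p_j(1-q_{j-1})(1+o(1))$. The right-hand side of (7), which we call $H_r$, is therefore
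$$H_r=\frac{t^{2r+2}}{p_rp_{r+1}\,y_r}\,(1+o(1)).$$
The continuous map $y_r\mapsto y_rH_r/\xi'(q_r)$ thus converges uniformly to the point with coordinates $1/(p_rp_{r+1})$, which is interior to the cube. For large $t$ it has a fixed point by Brouwer's theorem, and a fixed point solves (7). By (27) the left-hand side of (25) is $O(1/t)$, so this solution is strictly stable.

In (26) we have $\xi'\ge0$ on $(-1,1)$, so all solutions are non-negative. By Results 1 and 3, the transitive groups that occur as symmetry groups of stable solutions of this model are exactly Parisi's subgroups.

<u>The role of the hypotheses</u>

Three examples show what is needed in Result 1.

(a) *Stability.* Take a connected strongly regular graph that is not complete, for instance the pentagon. Set $q_{ab}=\varepsilon$ on its edges and $q_{ab}=\varepsilon/2$ on the other pairs. The identity and the adjacency matrices of the graph and its complement span an algebra. Hence $-P_{ab}$ takes only two values, $J_1=\varepsilon+O(\varepsilon^2)$ on edges and $J_2=\varepsilon/2+O(\varepsilon^2)$ elsewhere. Eq. (3) holds with
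$$\xi'(q)=\frac{4J_2-J_1}3+\frac{4(J_1-J_2)}{3\varepsilon^2}\,q^2,$$
and both coefficients are positive for small $\varepsilon$. Every such graph thus gives a non-ultrametric solution, with equivalent replicas, of a 3-spin model in a random field.

(b) *Convexity of $\xi''$.* Keep the matrix of (a). Choose a smooth, increasing, convex $\xi$ with the same slopes at $\varepsilon/2$ and $\varepsilon$, but with $\xi''=0$ at these two points. The solution is now strictly stable by (4). Convexity of the interaction alone does not enforce ultrametricity.

(c) *Equivalence of the replicas.* Let $n=6$ and $\xi=\beta^2q^3$. Take three replica symmetric blocks of sizes $m=1,2,3$, with zero overlap between them. For $m=2,3$ eq. (7) reads $3\beta^2q(1-q)[1+(m-1)q]=1$. For large $\beta$ it has a root with $1-q=O(\beta^{-2})$, and the resulting solution is strictly stable by (25).

By the implicit function theorem the solution persists, and stays strictly stable, when a small term $\varepsilon q$ with $\varepsilon>0$ is added to $\xi$. It is non-negative because $\xi'\ge0$. Between different blocks $P_{ab}=-\varepsilon+O(\varepsilon^2)$. Inverting $P$ to first order gives $q_{ab}=\varepsilon\chi_m\chi_{m'}+O(\varepsilon^2)$, where the row sum $\chi_m$ of a block is close to $m$. Three replicas from different blocks have overlaps close to $2\varepsilon$, $3\varepsilon$ and $6\varepsilon$, so this stable solution is not ultrametric.

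## 5. The Ising Sherrington–Kirkpatrick model

For Ising spins with pair interactions, at inverse temperature $\beta>0$, the functional is
$$F=\frac{\beta^2}2\sum_{a<b}q_{ab}^2-\log\sum_{\sigma\in\{\pm1\}^n}\exp\Bigl(\beta^2\sum_{a<b}q_{ab}\sigma_a\sigma_b+h\sum_a\sigma_a\Bigr).\tag{28}$$
Let $\langle\cdot\rangle$ be the average with the weights in (28). The equation of state is $q_{ab}=\langle\sigma_a\sigma_b\rangle$. With $X_u=\sum_{a<b}u_{ab}\sigma_a\sigma_b$, the Hessian is given by
$$\beta^{-2}M[u]=\beta^2\langle X_u\rangle^2-\Theta[u],\qquad \Theta[u]=\beta^2\langle X_u^2\rangle-\|u\|^2.\tag{29}$$
Any plane contains a non-zero vector with $\langle X_u\rangle=0$. A solution is therefore unstable if $\Theta$ is positive definite on some plane.

Fix $a\ne b$. For $x\in\mathbb R^n$ with $x_a=x_b=0$, put $u^\pm(x)=e_\pm x^T+xe_\pm^T$. The corresponding $X_u$ is $(\sigma_a\pm\sigma_b)\,x\cdot\sigma$, and
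$$\Theta[u^\pm(x)]=2\beta^2\bigl\langle(1\pm\sigma_a\sigma_b)(x\cdot\sigma)^2\bigr\rangle-2|x|^2.\tag{30}$$
Vectors $u^+(x)$ and $u^-(y)$ are orthogonal, and the product of their $X$'s vanishes identically. So they are also orthogonal for $\Theta$. Hence *in a stable solution $\Theta$ cannot be positive both on a vector $u^+(x)$ and on a vector $u^-(y)$.*

Take $w$ from (10) and set $Y=w\cdot\sigma$. Given the other spins and given $\sigma_b=-\sigma_a$, the spin $\sigma_a$ feels the field $\beta^2Y$. If $w\ne0$, the equation of state gives
$$|w|^2=\langle(\sigma_a-\sigma_b)Y\rangle=\bigl\langle(1-\sigma_a\sigma_b)\,Y\tanh(\beta^2Y)\bigr\rangle<\beta^2\bigl\langle(1-\sigma_a\sigma_b)Y^2\bigr\rangle.\tag{31}$$
Thus $\Theta[u^-(w)]>0$ whenever $a$ and $b$ are not twins.

**Result 4.** *Let $n\ge2$ be an integer and $\beta>0$.*

*(i) For any $h$, every stable solution of (28) with non-negative overlaps is replica symmetric.*

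*(ii) For $h=0$, every stable solution has the form $q_{ab}=\tau_a\tau_b\,q$ with $\tau_a=\pm1$ and $q\ge0$.*

Both statements are trivial for $n=2$, so let $n\ge3$.

(i) Reversing all spins if necessary, we may take $h\ge0$. Griffiths' first inequality [13] states that, for non-negative couplings and fields, every product of spins has a non-negative average. Suppose $w\ne0$ for some pair, and put $x_c=|w_c|$. Expanding the squares in (30) and comparing term by term gives $\Theta[u^+(x)]\ge\Theta[u^-(w)]>0$, which contradicts stability. So all pairs are twins, and all overlaps are equal.

(ii) Put $z_c=q_{ac}+q_{bc}$ for $c\ne a,b$. When $h=0$, the calculation (31) applies equally on the event $\sigma_b=\sigma_a$ and gives $\Theta[u^+(z)]>0$ unless $z=0$. For each pair, stability therefore requires $w=0$ or $z=0$. In particular all overlaps have the same modulus $q$, and we may suppose $q>0$.

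Reversing the spin of a single replica is a symmetry of $F$, so we can arrange that $q_{1c}=q$ for all $c\ge2$. For a pair $a,b\ge2$ we then have $z_1\ne0$, and hence $w=0$. The overlaps among the replicas $2,\dots,n$ thus share one value. If it is $q$, we are done.

If it is $-q$, reversing replica 1 makes all overlaps equal to $-q$. With $T=\sum_{c\ge2}\sigma_c$, the equation of state then gives
$$(n-1)q=\langle T\tanh(\beta^2qT)\rangle\le\beta^2q\langle T^2\rangle\le\beta^2q\,(n-1),$$
so $\beta\ge1$. The vector with $X_u=\sigma_1(\sigma_2-\sigma_3)$ has $\langle X_u\rangle=0$ and $\Theta[u]=2\beta^2(1+q)-2>0$. This solution is unstable, which proves (ii).

We close by collecting the steps needed to find all stable non-negative solutions with equivalent replicas of a spherical model obeying (2). One lists the chains of divisors of $n$. For each chain one solves the $R+1$ equations (7) with $0\le q_0<\dots<q_R<1$. One keeps the solutions for which the matrix (24) has no eigenvalue above $1$. By Result 2 these are stable in the whole of replica space, and by Result 1 there are no others.

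## Appendix

We derive (20). Inverse kernels with the product form (21) are familiar from the solution of Dyson's equations in [14]. The direct derivation below needs no basis vectors, so it places no restriction on the ratios $p_r/p_{r+1}$.

For $y\in\mathbb R^n$ put $Z=v+{\rm diag}\,y$. We claim that
$$2\,(v,S^{-1}v)=\min_y{\rm Tr}(QZQZ).\tag{A.1}$$
At the minimum the matrix $u=QZQ$ has zero diagonal. Since $PuP=Z$, and $Su$ is the off-diagonal part of $PuP$, we have $Su=v$. The minimal value is then ${\rm Tr}\,uZ=2(u,v)$, as claimed.

We evaluate the trace one level at a time. For $0\le j\le R+1$ let
$$Z_j={\rm diag}\,y+\sum_{r=j}^Rv_r,$$
and let $x_j=y+\sum_{r=j}^R\rho_r$ be its vector of row sums. We have $Z_0=Z$, $Q_0=Q$ and $Q_{R+2}=0$.

The matrices $Z_j$, $Q_j$ and $Q_{j+1}$ are block diagonal over the boxes of size $p_j$. Moreover $Q_j-Q_{j+1}=\epsilon_jB_j$, and all elements of $B_j$ inside such a box equal $1$. Therefore
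$$\begin{aligned}{\rm Tr}(Q_jZ_jQ_jZ_j)-{\rm Tr}(Q_{j+1}Z_jQ_{j+1}Z_j)&=\epsilon_j\,{\rm Tr}\bigl(B_jZ_j(Q_j+Q_{j+1})Z_j\bigr)\\&=\epsilon_j\,x_j^T(Q_j+Q_{j+1})\,x_j.\end{aligned}\tag{A.2}$$

For $j\le R$ write $Z_j=v_j+Z_{j+1}$. The matrix $Q_{j+1}Z_{j+1}Q_{j+1}$ is block diagonal over the boxes of size $p_{j+1}$, and $v_j$ vanishes on these blocks. The cross terms drop out, leaving
$${\rm Tr}(Q_{j+1}Z_jQ_{j+1}Z_j)={\rm Tr}(Q_{j+1}v_jQ_{j+1}v_j)+{\rm Tr}(Q_{j+1}Z_{j+1}Q_{j+1}Z_{j+1}).\tag{A.3}$$

On $E_k$ the matrix $\epsilon_j(Q_j+Q_{j+1})$ acts as the number $\ell_j^{(k)}$ of (21). Applying (A.2) and (A.3) alternately, we find
$${\rm Tr}(QZQZ)=\sum_{r=0}^R{\rm Tr}(Q_{r+1}v_rQ_{r+1}v_r)+\sum_{k=0}^{R+1}\sum_{j=0}^{R+1}\ell_j^{(k)}\,\Bigl|y^{(k)}+\sum_{r=j}^R\rho_r^{(k)}\Bigr|^2.\tag{A.4}$$

The components $y^{(k)}\in E_k$ can be chosen independently. Put $A_r=\sum_{j\le r}\ell_j^{(k)}$, so that $A_{R+1}>0$. The minimum of the $k$th term in (A.4) is
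$$\sum_{r,s=0}^R\Bigl[A_{\min(r,s)}-\frac{A_rA_s}{A_{R+1}}\Bigr]\,\rho_r^{(k)}\cdot\rho_s^{(k)}.$$
The bracket is the kernel $G_k(r,s)$ of (21), and (20) follows from (A.1).
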